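\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{titlesec}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}
\titleformat*{\subsubsection}{\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}

\title{When Do Market Shares Reveal Inattention to Choice Characteristics?}
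\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
In Engh's weighted logit, a parameter $\eta\in(0,1]$ measures the cost of finding a characteristic relative to the cost of matching it to the state. This paper asks what market shares reveal about $\eta$ when exposure is observed and varied but the finite state space, the prior, and utility are unknown. If the state affects some payoff difference, the true $\eta$ is the smallest value that no finite set of experiments rejects. With two characteristics, no larger value can be rejected, because an increase in $\eta$ is offset by a free multiplicative convolution power of the payoff distribution. With six or more characteristics and at least two states, every false value can be rejected, for all priors and utilities outside a closed null set. The number six is sharp. With five or fewer characteristics, any $\eta<1$, and sufficiently many states, there is an open set of agents whose shares are those of an ordinary mixed logit, the case $\eta=1$.
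\end{abstract}

\section{Introduction}

A benefits portal can randomize how often each insurance plan is displayed, and it can count enrollments. It usually cannot see the health risks that make one plan better than another. Can it still tell whether its users have more trouble understanding the plans or understanding their own needs?

\citet{engh2025} provides a model in which this question has a precise meaning. An agent encounters characteristics $x$ with ambient frequencies $\phi(x)$. She pays $\eta\lambda$ per unit of information to filter them and $\lambda$ per unit to sort them across states $\theta$. Her optimal behavior is the weighted logit
\begin{align}\label{eq:logit}
p(x\mid\theta)
=
\frac{\phi(x)^\eta p(x)^{1-\eta}e^{u(x,\theta)/\lambda}}
{\sum_{y}\phi(y)^\eta p(y)^{1-\eta}e^{u(y,\theta)/\lambda}}
\end{align}
where $p$ is the vector of market shares. Engh's rule for improving welfare needs only $\phi$ and $p$. His argument for identifying $\eta$ needs $p(x\mid\theta)$, so the analyst must observe a state that the agent herself finds costly to learn.

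I ask what can be learned from $\phi$ and $p$ alone. The analyst may set exposure anywhere in an open set, but does not know the utility function, the prior, or the number of states. A candidate value of $\eta$ is rejected if some finite collection of experiments cannot be fitted arbitrarily well with that value. The answer depends sharply on the number of characteristics.

The first result is a one-sided bound. Whenever the state affects some payoff difference, every value below the truth is rejected. With two characteristics, nothing else is. In that case inverse demand is
\begin{align}\label{eq:S}
\frac{\phi(2)}{\phi(1)}
=
\frac{p(2)}{p(1)}\,S\bigl(-p(2)\bigr)^{1/\eta}
\end{align}
where $S$ is Voiculescu's $S$-transform of the law of $e^{(u(2,\theta)-u(1,\theta))/\lambda}$. Every power $t\geq1$ of an $S$-transform is again an $S$-transform, so any increase in $\eta$ can be absorbed by the unobserved states.

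The second and main result is that a large enough menu removes the ambiguity. With six or more characteristics and any finite number $k\geq2$ of states, every false value of $\eta$ is rejected, provided the prior and utility lie outside a closed null set. Only the true agent needs to be generic. The competing explanations may use any number of states and any payoffs.

The third result is that five characteristics are not enough. For every $\eta<1$ and all sufficiently large $k$, there is an open set of five-characteristic agents for whom $\eta=1$ cannot be rejected. Their shares are exactly those of a mixed logit at every exposure. Entry, exit, and state-independent price changes among the five characteristics do not reveal the difference.

The threshold comes from counting probability. A model that overstates $\eta$ must spread payoffs over a continuum, and the data force linear combinations of those payoffs to have a density with a square-root edge. Each cap of depth $\varsigma$ cut from that part of the payoff distribution therefore has probability of order $\varsigma^{3/2}$. With $n$ characteristics and a curved boundary, the number of disjoint caps is of order $\varsigma^{-(n-2)/2}$. Total probability stays bounded only if $n\leq5$. The proofs show that the boundary is generically curved, and that for $n=5$ the required distribution can actually be built.

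The paper belongs to the literature on Shannon inattention in discrete choice \citep{sims2003,mm2015,cdl2019}. \citet{kz2026}, \citet{wang2026}, and \citet{zhu2026} study identification and estimation of the Mat\v{e}jka--McKay model using observed covariates. That model is the case $\eta=0$, in which exposure plays no role. \citet{fosgerau2020} relate inattention to random utility by changing the entropy, whereas here the cost stays in Engh's family and the distribution of states changes. The link with free probability has a precedent in two papers on entropic optimal transport: \citet{engh2026} connects it to rational inattention, and \citet{aj2023} connect it to free convolution. The $S$-transform is due to \citet{voiculescu1987}. The existence of its powers, which gives non-identification for two characteristics, is a theorem of \citet{bb2005}, and \citet{hz2014} describe the supports of these powers. Positivity questions for related integral transforms appear in \citet{hs1990}. To my knowledge, the relation \eqref{eq:S} and the threshold between five and six are new.

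The next section reduces identification to the existence of a probability measure. The following sections solve that problem and discuss estimation.

\section{Model}

\subsection{The weighted logit with an unobserved state}

Let $X=\{1,\ldots,n\}$ with $n\geq2$. A \textit{model} consists of a finite set $\Theta$ of $k$ states, a full-support prior $\mu$, a finite utility $u$, and parameters $\lambda>0$ and $\eta\in(0,1]$. Given a full-support exposure $\phi\in\Delta X$, the agent chooses the joint law $P$ of the selected characteristic $\xi$ and the state to solve
\begin{align*}
\max_{P:\,P_\theta=\mu}
\left\{
\E_P[u(\xi,\theta)]-\lambda\left[\eta\KL(P_\xi\Vert\phi)+I_P(\xi;\theta)\right]
\right\}
\end{align*}
\citet[Theorem 5 and Proposition 6]{engh2025} shows that the solution is unique, has full support, and is the only feasible full-support policy satisfying \eqref{eq:logit}. Write $p^\phi$ for its marginal on $X$. By the maximum theorem, $p^\phi$ is continuous in $\phi$.

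Products and powers of vectors are taken coordinatewise, and $\one_x$ is the $x$th unit vector. Let $Z_x=e^{u(x,\theta)/\lambda}$, regarded as a random variable under $\mu$, and define
\begin{align}\label{eq:ms}
m(w)=\E\left[\frac{Z}{w\cdot Z}\right]
\qquad
s(w)=w\,m(w)
\end{align}
Thus $s$ is a mixed-logit share function, homogeneous of degree zero, and $p^\phi$ is the unique positive solution of
\begin{align}\label{eq:fixed}
p=s\bigl(\phi^\eta p^{1-\eta}\bigr)
\end{align}
At $\eta=1$ this is the mixed logit $p=s(\phi)$. The formulas in \eqref{eq:ms} depend only on the ray through $Z$. They define analytic functions on $\R^n_{++}$ for any random vector in $\R^n_+\setminus\{0\}$.

\subsection{The identified set}

Fix a true model and a nonempty open set $O$ of full-support exposures. Objects belonging to a competing model carry a tilde. The \textit{identified set} $\calI$ consists of those $\tilde\eta\in(0,1]$ with the following property: for every finite $F\subset O$ and every $\varepsilon>0$, some model with parameter $\tilde\eta$ satisfies
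\begin{align*}
\max_{\phi\in F}\,\lVert\tilde p^\phi-p^\phi\rVert<\varepsilon
\end{align*}
The competing state space, prior, utility, and $\tilde\lambda$ are unrestricted and may depend on $F$ and $\varepsilon$. A value is therefore outside $\calI$ exactly when finitely many experiments, measured with finite precision, rule it out.

Call two characteristics \textit{clones} if their utility difference does not depend on the state. If all characteristics are clones, then $p^\phi\propto\phi\,e^{u/(\eta\lambda)}$ and $\calI=(0,1]$. Some state dependence is thus necessary.

\subsection{Reduction to a distribution of payoffs}

For $t>0$, put
\begin{align*}
\tau=t-1
\qquad
T(w)=w\,m(w)^{-\tau}
\end{align*}
Call a random vector $\tilde Z$ in $\R^n_+\setminus\{0\}$, not necessarily finitely supported, a \textit{$t$-rival} of $Z$ if
\begin{align}\label{eq:rival}
\tilde s(T(w))=s(w)
\qquad\text{or equivalently}\qquad
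\tilde m(T(w))=m(w)^t
\end{align}
for every $w\in\R^n_{++}$. By analyticity, it suffices to check this on a nonempty open set.

\begin{theorem}[Equivalence]\label{th:equiv}
A value $\tilde\eta\in(0,1]$ belongs to $\calI$ if and only if $Z$ has a $t$-rival for $t=\tilde\eta/\eta$. In that case every finite set of experiments is fitted exactly by a model with parameter $\tilde\eta$. Every rival is strictly positive with bounded ratios $\tilde Z_y/\tilde Z_x$, and satisfies \eqref{eq:rival} for all nonzero $w\geq0$.
\end{theorem}

\begin{proof}
For $w\in\R^n_{++}$, let $\phi(w)$ be the exposure proportional to $w\,m(w)^{1-1/\eta}$. Then
\begin{align}\label{eq:param}
\phi(w)^\eta s(w)^{1-\eta}\propto w
\qquad
\phi(w)^{\tilde\eta}s(w)^{1-\tilde\eta}\propto T(w)
\end{align}
The first relation and \eqref{eq:fixed} give $p^{\phi(w)}=s(w)$. Every full-support exposure arises in this way, from $w=\phi^\eta(p^\phi)^{1-\eta}$.

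Suppose $\tilde\eta\in\calI$. Choose competing models whose shares converge to $p^\phi$ on a countable dense subset of $O$. Normalize their payoff vectors to lie in the simplex and let $\tilde Z$ be a limit in distribution along a subsequence. The function $wZ/(w\cdot Z)$ is jointly continuous on $\R^n_{++}\times\Delta X$, so the share functions converge locally uniformly. Passing to the limit in \eqref{eq:fixed} gives
\begin{align}\label{eq:rival-fixed}
p^\phi=\tilde s\bigl(\phi^{\tilde\eta}(p^\phi)^{1-\tilde\eta}\bigr)
\end{align}
on the dense subset, and then on $O$ by continuity. By \eqref{eq:param}, this is \eqref{eq:rival} on an open set.

Now let $\tilde Z$ be any rival. As $w\to\one_x$ we have $s_x(w)\to1$, while $\tilde s_x\leq\Pr(\tilde Z_x>0)$ everywhere. Hence $\tilde Z$ is strictly positive almost surely, and bounded convergence extends $\tilde s\circ T=s$ to nonzero $w\geq0$. At $w=\one_x+a\one_y$, the vector $T(w)$ is proportional to $\one_x+b(a)\one_y$, where $b$ is analytic at zero with $b(0)=0$ and $b'(0)>0$. Therefore
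\begin{align*}
b\longmapsto\E\left[\frac1{1+b\tilde Z_y/\tilde Z_x}\right]
\end{align*}
extends analytically from $b>0$ to a neighborhood of zero. By monotone convergence, its Taylor coefficients are the moments of $\tilde Z_y/\tilde Z_x$ up to sign. These grow at most geometrically, so the ratio is bounded. The second form of \eqref{eq:rival} now extends to the boundary as well.

Finally, a rival satisfies \eqref{eq:rival-fixed} at every exposure. For finite $F$, Carath\'eodory's theorem gives a finitely supported positive random vector with the same values of $\tilde s$ at the finitely many arguments involved. By uniqueness in \eqref{eq:fixed}, the corresponding model fits $F$ exactly.
\end{proof}

In particular, $\calI$ does not depend on $O$. Setting some coordinates of $w$ to zero also shows that a rival for a menu restricts to a rival for each submenu. Adding characteristics can only shrink the identified set.

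\subsection{A two-contract health-insurance example}

Engh's insurance example already has an explicit rival. There are two contracts and two equally likely states, and $R=Z_2/Z_1$ takes the values $e^{\pm1/\lambda}$. Write $\ell=\log(s_2/s_1)$, $y=\log(w_2/w_1)$, and $C=\cosh(1/\lambda)$. Whenever $\log R$ is symmetrically distributed,
\begin{align*}
\tanh(\ell/2)=\E\left[\frac{\sinh y}{\cosh y+\cosh\log R}\right]
\end{align*}
In the example this reduces to $\sinh(y-\ell/2)=C\sinh(\ell/2)$. Now consider a continuum of health states, with $\vartheta$ uniform on $[0,\pi]$ and
\begin{align*}
\log\tilde R=2\operatorname{arsinh}\bigl(\sinh(1/\lambda)\cos\vartheta\bigr)
\end{align*}
Then $\cosh\log\tilde R=C^2+(C^2-1)\cos2\vartheta$, and integration gives $\sinh(\tilde y/2)=C\sinh(\ell/2)$. The same shares thus arise when $\tilde y-\ell=2(y-\ell)$, which is \eqref{eq:rival} with $t=2$. A two-state consumer with $\eta=1/2$ responds to every change in exposure exactly as this mixed-logit population does.

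\section{Solution and Implications}

\subsection{A lower bound and the two-characteristic case}

The rival identity concerns positive weights, but its restrictions are easiest to see after continuing it to weights of mixed sign. Suppose characteristics $1$ and $2$ are not clones. Let $R=Z_2/Z_1$ take the distinct values $R_1<\cdots<R_l$. At $w=(\omega,-1,0,\ldots,0)$,
\begin{align*}
m_1=\E\left[\frac1{\omega-R}\right]
\qquad
m_2=\E\left[\frac R{\omega-R}\right]=\omega m_1-1
\end{align*}
Both functions fall from $+\infty$ to $-\infty$ on each interval $(R_i,R_{i+1})$. Let $\overline y_i$ and $\underline y_i$ be their respective zeros there. By degree, these are all their zeros. Since $m_2=-1$ at $\overline y_i$, we have $\underline y_i<\overline y_i$. With $\calJ=\bigcup_i[\underline y_i,\overline y_i]$, define
\begin{align}\label{eq:H}
r(\omega)=\frac{m_2}{m_1}
=\E[R]\prod_{i}\frac{\omega-\underline y_i}{\omega-\overline y_i}
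=\E[R]\exp\int_\calJ\frac{dy}{\omega-y}
\qquad
H(\omega)=\omega\,r(\omega)^\tau
\end{align}
The exponential form defines $H$ as a holomorphic function on $\CC\setminus\calJ$. By homogeneity, a $t$-rival with $\tilde R=\tilde Z_2/\tilde Z_1$ satisfies
\begin{align}\label{eq:binary}
\E\left[\frac{H(\omega)}{H(\omega)-\tilde R}\right]
=
\E\left[\frac{\omega}{\omega-R}\right]
\qquad
\text{for }\omega<0
\end{align}

\begin{theorem}[Lower bound]\label{th:lower}
If some two characteristics are not clones, then $\min\calI=\eta$. If in addition $n=2$, then $\calI=[\eta,1]$.
\end{theorem}

\begin{proof}
Clearly $\eta\in\calI$. Suppose there is a $t$-rival with $-1<\tau<0$. For $\im\omega>0$,
\begin{align*}
0<-\im\int_\calJ\frac{dy}{\omega-y}<\int_0^\infty\frac{\im\omega}{|\omega-y|^2}\,dy=\pi-\arg\omega
\end{align*}
Hence $\arg\omega<\arg H(\omega)<\pi$, and \eqref{eq:binary} continues to the upper half-plane. Let $\omega$ approach an interior point of $\calJ$. Then $H(\omega)$ tends to a nonzero number with argument $|\tau|\pi\in(0,\pi)$. Because $\tilde R>0$, the limit of the left side of \eqref{eq:binary} has strictly negative imaginary part. The limit of the right side is real, a contradiction.

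Now let $n=2$. For a law $\sigma\neq\delta_0$ on $[0,\infty)$, let $\chi$ be the inverse of $y\mapsto\int yR/(1-yR)\,d\sigma(R)$ on $y<0$. The $S$-transform is $S_\sigma(v)=(1+v)\chi(v)/v$. If $\sigma$ is the law of $Z_2/Z_1$, the relation $p=s(w)$ reads
\begin{align*}
\frac{w_2}{w_1}=-\chi(-p_2)=\frac{p_2}{p_1}S_\sigma(-p_2)
\end{align*}
Together with \eqref{eq:fixed}, this gives \eqref{eq:S}. It also gives $m_1/m_2=S_\sigma(-p_2)$, so
\begin{align*}
\frac{T_2(w)}{T_1(w)}=\frac{p_2}{p_1}S_\sigma(-p_2)^t
\end{align*}
\citet{bb2005} prove that for every $t\geq1$ there is a law $\sigma^{\boxtimes t}$ on $[0,\infty)$ whose $S$-transform equals $S_\sigma^t$ at all negative arguments near zero. If $\tilde R$ has this law, then $(1,\tilde R)$ satisfies \eqref{eq:rival} whenever $w_2/w_1$ is small. It is therefore a $t$-rival.
\end{proof}

\begin{remark}[Why the number of states is left free]
Applying the lower bound in both directions shows that two finite-state models with identical shares on all of $O$ have the same $\eta$, unless all characteristics are clones. With two characteristics this exact uniqueness gives no usable upper bound. Every finite data set is fitted exactly by every larger value, with the number of states growing as experiments are added.
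\end{remark}

\subsection{More characteristics than states}

An upper bound is easy to obtain when the true payoffs satisfy a linear relation.

\begin{proposition}[Dependent payoffs]\label{prop:dependent}
Suppose that some set of characteristics, no two of them clones, has linearly dependent vectors $Z_x\in\R^\Theta$. Then $\calI=\{\eta\}$.
\end{proposition}

\begin{proof}
Restrict to a minimal dependent submenu and call its size $n$. Then $n\geq3$, and there is a relation $a\cdot Z=0$, unique up to scale, with every $a_x\neq0$. The Jacobian $Dm=-\E[ZZ^\top/(w\cdot Z)^2]$ has rank $n-1$, so $m$ maps $\R^n_{++}$ onto an open subset of $a^\perp$.

In logarithmic coordinates the Jacobian of $T$ is $\mathrm{Id}+\tau K$, where
\begin{align*}
K_{xy}=\frac1{s_x}\E\left[\frac{w_xZ_x\,w_yZ_y}{(w\cdot Z)^2}\right]
\end{align*}
The matrix $K$ is stochastic and similar to a positive semidefinite matrix, so its eigenvalues lie in $[0,1]$. Since $\tau>-1$, the map $T$ is a local diffeomorphism.

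If $\tilde Z$ is a $t$-rival, \eqref{eq:rival} now shows that $D\tilde m$ is singular at $T(w)$. Thus $\tilde a\cdot\tilde Z=0$ almost surely for some $\tilde a\neq0$, and $\sum_x\tilde a_xy_x^t=0$ for all $y$ in the image of $m$. Differentiating within $a^\perp$ shows that $\tilde a\,y^\tau$ is a nonzero multiple of $a$. If $\tau\neq0$, this confines $y$ to one ray, although $a^\perp$ has dimension at least two. Hence $t=1$.
\end{proof}

This argument is generically unavailable once there are as many states as characteristics. The next result needs only six characteristics, however many states there are.

\subsection{Six characteristics}

Until Theorem~\ref{th:six}, take $n=6$, $k\geq6$, and $\tau>0$. Normalize $Z_1=1$ and assume that $R=Z_2$ takes $k$ distinct values. Indices $i$ and $j$ range over $\{3,4,5,6\}$.

\subsubsection{Two edges}

Differentiating \eqref{eq:H} gives
\begin{align}\label{eq:edge}
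\frac{\omega H'(\omega)}{H(\omega)}
=1+\tau\frac{\omega r'(\omega)}{r(\omega)}
=1-\tau\int_\calJ\frac{\omega\,dy}{(\omega-y)^2}
\end{align}
The integral rises from $0$ to $\infty$ on $(0,\min\calJ)$ and falls from $\infty$ to $0$ on $(\max\calJ,\infty)$, with nonzero derivative on both intervals. Hence $H$ has exactly one critical point in each. Call these the \textit{edges} $\omega_-$ and $\omega_+$. We have $H'>0$ on $(0,\omega_-)\cup(\omega_+,\infty)$, and $H''(\omega_-)<0<H''(\omega_+)$.

An edge is \textit{regular} if it is not a value of $R$. The only possible coincidences are $\omega_-=R_1$ and $\omega_+=R_k$. At a value of $R$ with probability $\mu_0$, the identity $r=\omega-1/m_1$ gives $r=\omega$ and $r'=1-1/\mu_0$. By \eqref{eq:edge}, a coincidence therefore requires
\begin{align}\label{eq:irregular}
\tau=\frac{\mu_0}{1-\mu_0}
\end{align}

Fix a regular edge $\omega^*$ and define
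\begin{align*}
g=\frac1{\omega^*-R}
\qquad
m_x^*=\E[gZ_x]
\qquad
\pi_x=\frac{gZ_x}{m_x^*}
\qquad
\delta=\pi_2-\pi_1
\qquad
d_x=\E[\delta\pi_x]
\end{align*}
The numbers $m_1^*$ and $m_2^*$ are nonzero because $\omega^*\notin\calJ$. From $g(\omega^*-R)=1$ we obtain
\begin{align}\label{eq:pi1}
\pi_1=1+m_2^*\delta
\qquad
\E[\delta]=0
\qquad
\delta\neq0
\end{align}
For functions $y,y'$ on $\Theta$ and indices $x,x'\in\{1,3,4,5,6\}$, let
\begin{align}
B(y,y')&=2\E[\delta yy']+t\bigl(\E[\pi_1y]\E[\pi_1y']-\E[\pi_2y]\E[\pi_2y']\bigr)
\notag\\
Q_{xx'}&=B(\pi_x,\pi_{x'})+\tau(d_x+d_{x'})\E[\pi_x\pi_{x'}]
\label{eq:Q}\\
D&=(m_3^*m_4^*m_5^*m_6^*)^5\det Q
\notag
\end{align}
The determinant has degree at most four in each $\pi_j$. For fixed $(\mu,R,\tau)$, therefore, $D$ is a polynomial in $(Z_3,\ldots,Z_6)\in\R^{4k}$. It is homogeneous in each $Z_j$ and vanishes whenever some $m_j^*=0$. Write $D_-$ and $D_+$ for the polynomials at the two edges.

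\subsubsection{A rival requires vanishing curvature}

\begin{proposition}[Curvature restriction]\label{prop:curvature}
At every regular edge, $Q_{11}\neq0$. If $Z$ has a $t$-rival, then $D=0$ at every regular edge.
\end{proposition}

\begin{proof}
We may assume that every $m_j^*\neq0$, since otherwise $D=0$, and $Q_{11}$ does not involve the $Z_j$. Consider first $\omega^*=\omega_+$, and put $z^*=H(\omega^*)$.

\medskip\noindent\textit{Step 1: $Q$ measures curvature.}
For real $w=(\omega,-1,-b)$ with $(\omega,b)$ near $(\omega^*,0)\in\R\times\R^4$, define
\begin{align}\label{eq:zbeta}
z=\omega\left(\frac{m_2}{m_1}\right)^\tau
\qquad
\beta_j=b_j\left|\frac{m_2}{m_j}\right|^\tau
\end{align}
Then $(\omega,\beta)$ are analytic local coordinates, and $z=H(\omega)$ when $\beta=0$. The Morse lemma with parameters gives analytic coordinates $(y,\beta)$ in which
\begin{align}\label{eq:fold}
z=h(\beta)+y^2
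\end{align}
where $h(0)=z^*$ and, at $\beta=0$, $y$ has the sign of $\omega-\omega^*$. The function $f=z-z^*-\nabla h(0)\cdot\beta$ and its gradient vanish at the base point. Its Hessian there is nonsingular if and only if $\nabla^2h(0)$ is. This property is unaffected by changing coordinates or multiplying $f$ by a nonvanishing function.

Use coordinates $v_x$, $x\neq2$, in which $w_x$ differs from its base value by $v_x/m_x^*$. With $\zeta=\sum_{x\neq2}v_x\pi_x$,
\begin{align*}
M_x&:=\frac{m_x}{m_x^*}=\E\left[\frac{\pi_x}{1+\zeta}\right]
\\
M_x^{-\tau}&=1+\tau\E[\pi_x\zeta]-\tau\E[\pi_x\zeta^2]+\frac{\tau t}2\E[\pi_x\zeta]^2+O(|v|^3)
\end{align*}
By \eqref{eq:zbeta}, there are constants $c_x$ such that
\begin{align*}
\frac{M_2^{-\tau}f}{z^*}=M_1^{-\tau}-M_2^{-\tau}+\sum_{x\neq2}c_xv_xM_x^{-\tau}
\end{align*}
The linear term is $\sum_xc_xv_x-\tau\E[\delta\zeta]$. It vanishes, so $c_x=\tau d_x$. The quadratic term is then
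\begin{align*}
\tau\E[\delta\zeta^2]+\frac{\tau t}2\bigl(\E[\pi_1\zeta]^2-\E[\pi_2\zeta]^2\bigr)+\tau^2\sum_{x\neq2}d_xv_x\E[\pi_x\zeta]
=\frac\tau2\,v^\top Qv
\end{align*}
Thus $Q_{11}$ is a nonzero multiple of $H''(\omega^*)$, and $D\neq0$ if and only if $\nabla^2h(0)$ is nonsingular.

\medskip\noindent\textit{Step 2: a rival has square-root edges.}
Let $\tilde Z$ be a rival with $\tilde Z_1=1$. Its coordinates are bounded and bounded away from zero. For $\omega<0$ and $b\geq0$, equation \eqref{eq:rival} says
\begin{align}\label{eq:continued}
\tilde s\Bigl(\omega(m_2/m_1)^\tau,\,-1,\,\bigl(-b_j(m_2/m_j)^\tau\bigr)_j\Bigr)=s(\omega,-1,-b)
\end{align}
Fix $\omega_0>\omega^*$ close to $\omega^*$. Starting from a large negative $\omega$, follow a large upper semicircle and then travel just above the real axis to $\omega_0$, avoiding the finitely many zeros of the $m_x$. Before the endpoint, $H(\omega)$ is either large or nonreal, so it lies outside the support of $\tilde R$. Both sides of \eqref{eq:continued} therefore continue holomorphically along the path, for $b$ near zero.

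At $b=0$, the first coordinate of \eqref{eq:continued} shows that the Cauchy transform $\E[1/(z-\tilde R)]$ has continuous real boundary values near $H(\omega_0)$. By Stieltjes inversion, $H(\omega_0)$ is outside the support of $\tilde R$. Hence \eqref{eq:continued} holds in a full neighborhood of $(\omega_0,0)$. Its $j$th coordinate gives $(m_2/m_j)^\tau\tilde m_j=m_j$. At $(\omega_0,0)$, both $\tilde m_j$ and $m_j\neq0$ are real, so the continued branch of the power is real. It therefore equals $\pm|m_2/m_j|^\tau$. Put $Y_j=\pm\tilde Z_j$ with the same signs.

Write $s_1=\Lambda(y,\beta)$ in the coordinates of \eqref{eq:fold}. The function $\Lambda$ is real analytic, and $\partial_y\Lambda(0,0)<0$ because $\partial_\omega s_1=-\E[Rg^2]<0$ at the base point. For small real $\beta$, equation \eqref{eq:continued} gives
\begin{align*}
\E\left[\frac1{z-\tilde R-\beta\cdot Y}\right]
=\frac1z\,\Lambda\Bigl(\sqrt{z-h(\beta)},\,\beta\Bigr)
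\end{align*}
first for $z$ near $H(\omega_0)$, and then on the upper half of a fixed disc around $z^*$. By Stieltjes inversion, there are $\varepsilon,c>0$ such that, for all small $\beta$, the variable $\tilde R+\beta\cdot Y$ has no mass in $(h(\beta),z^*+\varepsilon)$ and has density at least $c\sqrt{h(\beta)-z}$ on $(z^*-\varepsilon,h(\beta))$.

\medskip\noindent\textit{Step 3: counting caps.}
Let $A$ be the event $\{\tilde R\leq z^*\}$. Because $Y$ is bounded, a small change in $\beta$ cannot carry $\tilde R+\beta\cdot Y$ across the gap. Almost surely, for all small $\beta$, this variable is at most $h(\beta)$ on $A$ and exceeds $h(\beta)$ off $A$. The caps
\begin{align*}
C(\beta,\varsigma)=\{h(\beta)-\varsigma\leq\tilde R+\beta\cdot Y\leq h(\beta)\}
\end{align*}
thus lie in $A$, and have probability at least $\tfrac23c\,\varsigma^{3/2}$ for small $\varsigma$. In particular, $h(\beta)$ is the essential supremum of $\tilde R+\beta\cdot Y$ on $A$, so $h$ is convex near zero.

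Suppose $D\neq0$. Then $h$ is strongly convex near zero. If $C(\beta,\varsigma)$ and $C(\beta',\varsigma)$ overlap with positive probability, averaging their lower bounds gives
\begin{align*}
h\left(\frac{\beta+\beta'}2\right)\geq\frac{h(\beta)+h(\beta')}2-\varsigma
\end{align*}
and hence $|\beta-\beta'|=O(\sqrt\varsigma)$. Since $\beta$ ranges over a ball in $\R^4$, a grid supplies at least a constant times $\varsigma^{-2}$ almost surely disjoint caps. Their total probability is at least a constant times $\varsigma^{-1/2}$, which is impossible for small $\varsigma$.

For $\omega_-$, start from a small negative $\omega$ and pass around zero, where $H$ is small and again misses the support of $\tilde R$. Take $\omega_0<\omega_-$, replace \eqref{eq:fold} by $z=h(\beta)-y^2$, and exchange left and right.
\end{proof}

\subsubsection{The two restrictions are independent}

One equation $D=0$ is not enough, because the competing value of $\eta$ could be chosen to solve it. The two edges must impose different equations.

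\begin{proposition}[No common factor]\label{prop:coprime}
Fix $(\mu,R,\tau)$. At a regular edge, $D$ is not the zero polynomial. If both edges are regular, then $D_-$ and $D_+$ have no nonconstant common factor over $\CC$.
\end{proposition}

\begin{proof}
We use a classical fact: for a nondegenerate symmetric form on $\CC^N$ with $N\geq5$, the Gram determinant of four vectors is irreducible. Indeed, the group $SL_4\times SO_N$ fixes the determinant, is connected, and has no nontrivial characters, so it fixes each irreducible factor. By $SL_4$-invariance, a proper factor would have degree four and be an alternating four-linear form. No nonzero such form is $SO_N$-invariant, because one can reverse the sign of one of any four orthonormal coordinates together with a fifth.

Fix a regular edge. Let $W=\{\alpha\in\CC^\Theta:\E[\alpha]=\E[\delta\alpha]=0\}$, which has dimension $k-2\geq4$, and let $\hat\delta=\delta/\E[\delta^2]$. The decomposition
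\begin{align*}
gZ_j=m_j^*+e_j\hat\delta+\alpha_j
\qquad
\alpha_j\in W
\end{align*}
gives linear coordinates for $Z_j$. In the chart where every $m_j^*=1$, we have $e_j=d_j$ and $\pi_j=1+d_j\hat\delta+\alpha_j$. There $D$ becomes a polynomial $F(d,\alpha)$ in $d=(d_3,\ldots,d_6)$ and $\alpha=(\alpha_3,\ldots,\alpha_6)$, of degree at most two in each $\alpha_j$.

\medskip\noindent\textit{Step 1: the leading part.}
By \eqref{eq:pi1}, $\E[\pi_1\alpha_j]=0$. Taking the Schur complement of $Q_{11}$ in \eqref{eq:Q}, the part of $F$ of degree eight in $\alpha$ is
\begin{align*}
F_8=Q_{11}\det\left[B(\alpha_i,\alpha_j)-\frac{B(\pi_1,\alpha_i)B(\pi_1,\alpha_j)}{Q_{11}}+\tau(d_i+d_j)\E[\alpha_i\alpha_j]\right]_{i,j}
\end{align*}
For orthonormal $\alpha_3,\ldots,\alpha_6$, this is a nonzero polynomial of degree one in $d_6$. Hence $D\neq0$. If $\alpha_6$ is then replaced by $\alpha_5$, the coefficient of $d_3d_4d_6^2$ is $-4\tau^4Q_{11}$, so the degree in $d_6$ becomes two.

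\medskip\noindent\textit{Step 2: the factors.}
Set every $d_j$ equal to a large real number $a$. Let $y_a=1+a\hat\delta$ and $W_a=W\oplus\CC y_a$. Then $F/Q_{11}$ is the Gram determinant of $\pi_3,\ldots,\pi_6\in W_a$ for the form
\begin{align*}
B_a(y,y')&=B(y,y')+2\tau a\E[yy']-\frac{\ell_a(y)\ell_a(y')}{Q_{11}}
\\
\ell_a(y)&=B(\pi_1,y)+\tau(d_1+a)\E[\pi_1y]
\end{align*}
In an orthonormal basis of $W$, the block of $B_a$ on $W$ is $2\tau a\,\mathrm{Id}+O(1)$. Since $\E[\pi_1y_a]=1+m_2^*a$, the entries pairing $W$ with $y_a$ are $O(a^2)$, and
\begin{align*}
B_a(y_a,y_a)=-\frac{(\tau m_2^*)^2}{Q_{11}}a^4+O(a^3)
\end{align*}
For large $a$, therefore, $B_a$ is nondegenerate on both $W$ and $W_a$. As $\dim W_a\geq5$, this specialization of $F$ is irreducible, and it retains degree eight in $\alpha$. A factorization of $F$ into two polynomials that both involve $\alpha$ would survive the specialization. It follows that
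\begin{align*}
F(d,\alpha)=F^{(1)}(d)\,F^{(2)}(d,\alpha)
\end{align*}
with $F^{(2)}$ irreducible.

By Step 1, the part of $F^{(2)}$ of degree eight in $\alpha$ depends on $d_6$. Otherwise the degree of $F_8$ in $d_6$ would be the same at every $\alpha$ where $F_8$ is nonzero. Thus $F^{(2)}$ has degree at least three in $(d_6,\alpha_6)$ and degree two in $\alpha_6$. Its homogenization in each $Z_j$ therefore vanishes when $m_6^*=e_6=0$. Every other irreducible factor of $D$ involves only the pairs $(m_j^*,e_j)$ and is homogeneous in each pair. By \eqref{eq:pi1}, the condition $m_j^*=e_j=0$ says that $Z_j$ belongs to
\begin{align*}
\mathcal N=\{y\in\CC^\Theta:\E[gy]=\E[g^2y]=0\}
\end{align*}
We conclude that each irreducible factor of $D$ vanishes identically on $\{Z_j\in\mathcal N\}$ for some $j$.

\medskip\noindent\textit{Step 3: comparing the edges.}
It suffices to show that $D_-$ does not vanish identically on $\{Z_j\in\mathcal N_+\}$ for any $j$. Use the coordinates and the form $B_a$ of the lower edge, with $a$ large, and let $V=(g_-\mathcal N_+)\cap W_a$. Then
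\begin{align*}
\dim V\geq k-3>\frac{k-1}2=\frac{\dim W_a}2
\end{align*}
so $B_a$ does not vanish identically on $V$.

The functions $g_+,g_+^2,g_-,g_-^2$ are linearly independent, because a nontrivial combination is a rational function of $R$ with at most three zeros. Hence some $Z_j\in\mathcal N_+$ has lower-edge coordinates $(m_j^*,e_j)=(1,a)$, and the mean does not vanish identically on $V$ either. We can therefore choose $\pi_j\in V$ with mean one and $B_a(\pi_j,\pi_j)\neq0$. For a generic choice of the other three vectors in $W_a$, each with mean one, the Gram determinant is nonzero. At that point $Z_j\in\mathcal N_+$ and $D_-\neq0$.
\end{proof}

\subsubsection{Generic identification}

\begin{theorem}[Six characteristics suffice]\label{th:six}
Fix $n\geq6$ and $k\geq2$. There is a closed set of Lebesgue measure zero in the space of pairs $(\mu,u/\lambda)$ outside which $\calI=\{\eta\}$ for every $\eta\in(0,1]$.
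\end{theorem}

\begin{proof}
By restricting to a submenu, assume $n=6$. If $k\leq5$, discard the parameters with a pair of clones and apply Proposition~\ref{prop:dependent}.

Let $k\geq6$. Discard the parameters for which two states have the same value of $R$ or the same probability. By Theorems~\ref{th:equiv} and~\ref{th:lower}, it remains to exclude rivals with $\tau>0$. Fix $(\mu,R)$ and consider
\begin{align*}
\mathcal E=\{(\tau,Z_3,\ldots,Z_6):\tau>0\text{ and }D=0\text{ at every regular edge}\}
\end{align*}
This set is semialgebraic, because $r$ is rational and the edges are defined by \eqref{eq:edge}. By \eqref{eq:irregular}, at least one edge is regular for every $\tau$, and both are regular for all but at most two values. By Proposition~\ref{prop:coprime}, the fiber of $\mathcal E$ over $\tau$ has dimension at most $4k-1$ at those values and at most $4k-2$ elsewhere.

Standard properties of semialgebraic dimension \citep{bcr1998} now give $\dim\mathcal E\leq4k-1$, and the projection of $\mathcal E$ to $\R^{4k}$ has no larger dimension. By Proposition~\ref{prop:curvature}, that projection contains every $(Z_3,\ldots,Z_6)$ admitting a rival for some $\tau>0$. The construction is also semialgebraic in $(\mu,R)$. The exceptional pairs $(\mu,Z)$ therefore lie in a semialgebraic set of positive codimension, whose closure is null. Taking logarithms of $Z$ preserves this conclusion.
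\end{proof}

The theorem uses no parametric form for utility and no covariate related to the state. Outside the exceptional set, a false value of $\eta$ fails because no probability distribution of payoffs can produce the observed shares.

\subsection{Five characteristics}

With five characteristics, the number of disjoint caps is of order $\varsigma^{-3/2}$, which just balances their probability. This suggests looking for a rival that puts positive mass on the boundary of a convex body in $\R^4$. The construction starts from a rotationally symmetric example and shows that it survives perturbation.

\subsubsection{Recovering a distribution from its projections}

The \textit{projection} of a measure on $\R^4$ in the unit direction $\beta\in S^3$ is its image under $U\mapsto\beta\cdot U$. Smooth convergence means uniform convergence of derivatives of every order.

\begin{proposition}[Stability of projections]\label{prop:radon}
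Let $\nu$ be a probability measure on the closed ball of radius $r_0$ about the origin in $\R^4$. Suppose it is the sum of a positive multiple of surface measure and a density that is smooth and strictly positive on the closed ball. Consider a sequence of families of real, possibly signed, densities
\begin{align}\label{eq:density}
\sigma_\beta(x)=A(x,\beta)\sqrt{(h(\beta)-x)(h(-\beta)+x)}
\qquad
-h(-\beta)\leq x\leq h(\beta)
\end{align}
with the following properties.
\begin{enumerate}
\item Along the sequence, $h\to r_0$ smoothly on $S^3$ and $A$ converges smoothly near $[-r_0,r_0]\times S^3$. The limiting densities are the projections of $\nu$.
\item For each family, the $j$th moment of $\sigma_\beta$ is $P_j(\beta)$, where $P_j$ is a homogeneous polynomial of degree $j$, $P_0=1$, and $|P_j(\xi)|\leq C^{j+1}|\xi|^j$ on $\CC^4$ for some $C$.
\end{enumerate}
Then every family sufficiently far along the sequence consists of the projections of a probability measure on the ball of radius $r_0+1$.
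\end{proposition}

\begin{proof}
Extend $h$ homogeneously of degree one. Eventually it is the support function of a smooth convex body $K$ with positive curvature, and $\nabla h:S^3\to\partial K$ is a diffeomorphism. Choose diffeomorphisms $\Phi$ from the ball onto $K$ that converge smoothly to the identity, and put $\ell=r_0^2-|\Phi^{-1}|^2$ on $K$.

For smooth $f$, consider the three measures $f\,dS$ on $\partial K$, $f\,dU$ on $K$, and $f\ell\,dU$ on $K$, numbered $j=0,1,2$. Their projections have smooth densities in the interior of $[-h(-\beta),h(\beta)]$. Near the contact point $\nabla h(\beta)$, the Morse lemma gives coordinates $(y,y_4)\in\R^3\times\R$ in which
\begin{align*}
K=\{y_4\geq0\}
\qquad
h(\beta)-\beta\cdot U=|y|^2+y_4
\end{align*}
Integrating in polar coordinates in $y$ shows that, near $h(\beta)$, the projection of measure $j$ has density $(h(\beta)-x)^{j+1/2}$ times a smooth function of $(x,\beta)$. At the endpoint, that function equals $\kappa_j(\beta)f(\nabla h(\beta))$, where $\kappa_j$ is smooth and positive. All these functions depend continuously on $(\Phi,f)$ under smooth convergence.

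The projections of $\Phi_*\nu$ and the densities $\sigma_\beta$ thus have expansions in half-integer powers at the upper endpoint, with the same limits. Solving successively for the first three coefficients gives smooth functions $f_0,f_1,f_2$, all tending smoothly to zero, such that the projections of
\begin{align*}
\bar\nu=\Phi_*\nu+f_0\,dS+(f_1+f_2\ell)1_K\,dU
\end{align*}
agree with $\sigma_\beta$ at orders $1/2$, $3/2$, and $5/2$. The moment condition implies $\sigma_{-\beta}(x)=\sigma_\beta(-x)$, so they agree at the lower endpoint as well. After the interval is rescaled to $[-1,1]$, the difference is $(1-x^2)^{7/2}$ times a function tending smoothly to zero. Its Fourier transform at frequency $y$ is therefore bounded by $o(1)(1+|y|)^{-9/2}$, uniformly in $\beta$.

Now define
\begin{align*}
\mathcal F(\xi)=\sum_{j\geq0}\frac{\mathrm i^jP_j(\xi)}{j!}-\int e^{\mathrm i\xi\cdot U}\,d\bar\nu(U)
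\end{align*}
This function is entire of exponential type. On each real line through the origin it is the transform just estimated, so $|\mathcal F(\xi)|\leq o(1)(1+|\xi|)^{-9/2}$ on $\R^4$. The bound is integrable. By Fourier inversion and the Paley--Wiener theorem, $\mathcal F$ is the transform of a real, continuous, compactly supported function $f_3$ with $\sup|f_3|\to0$.

The signed measure $\bar\nu+f_3\,dU$ has projections $\sigma_\beta$, so $f_3$ integrates to zero over every hyperplane that misses $K$. The support theorem for the Radon transform states that a continuous, compactly supported function with this property vanishes outside the compact convex set $K$ \citep[Chapter I]{helgason1999}. The surface and interior densities of $\Phi_*\nu$ stay bounded away from zero, while all corrections tend uniformly to zero. Hence $\bar\nu+f_3\,dU$ is eventually nonnegative. Its mass is $P_0=1$.
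\end{proof}

\subsubsection{An open set of unidentified agents}

The starting distributions below have free Meixner projections \citep{sy2001}. The perturbation of their Cauchy transforms follows the idea behind the superconvergence theorem of \citet{bv1995}.

\begin{theorem}[Five characteristics do not suffice]\label{th:five}
Let $2\leq n\leq5$ and $0<\eta<\eta_0\leq1$. For every sufficiently large $k$, there is a nonempty open set of pairs $(\mu,u/\lambda)$ on which $[\eta_0,1]\subset\calI$.
\end{theorem}

\begin{proof}
Rivals restrict to submenus and coordinate projections are open maps, so take $n=5$. Number the characteristics $0,\ldots,4$.

\medskip\noindent\textit{Step 1: the symmetric family.}
For $t\geq1$, let $\rho=\sqrt{(1+t)/2}$ and
\begin{align*}
\sigma^t(x)=\frac{t\sqrt{4\rho^2-x^2}}{\pi(t^2+2x^2)}
\qquad
|x|\leq2\rho
\end{align*}
Stieltjes inversion verifies that this is the probability density with Cauchy transform
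\begin{align}\label{eq:meixner}
\int\frac{\sigma^t(x)}{z-x}\,dx=\frac q{1+q^2/2}
\qquad
z=\frac1q+\rho^2q
\qquad
0<|q|<\frac1\rho
\end{align}
With $y=4\rho^2-x^2$, we have $t^2+2x^2=(t+2)^2-2y$. Hence $\sigma^t$ is a geometrically convergent series in $y^{1/2},y^{3/2},\ldots$ with positive coefficients. Surface measure on the sphere of radius $2\rho$ in $\R^4$ projects to a multiple of $y^{1/2}$. For $j\geq1$, the density $(4\rho^2-|U|^2)^{j-1}$ on the ball projects to $y^{j+1/2}$ times a positive constant of order $j^{-3/2}$. Summing shows that $\sigma^t$ is the projection, in every direction, of a measure $\nu_t$ of the kind required in Proposition~\ref{prop:radon}. The measure $\nu_1$ lives on the ball of radius two.

Consider payoffs
\begin{align*}
Z=(1,1+\varepsilon U_1,\ldots,1+\varepsilon U_4)
\qquad
|U|\leq2
\end{align*}
We will prove that, along any sequence in which $\varepsilon\downarrow0$, the law of $U$ tends weakly to $\nu_1$, and $t\to t_\infty>1$, a $t$-rival eventually exists.

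This claim implies the theorem. By compactness of $[\eta_0/\eta,1/\eta]$, it gives an $\varepsilon>0$ and a weak neighborhood of $\nu_1$ in which rivals exist for every $t$ in that interval. For all large $k$, the neighborhood contains a law with $k$ atoms in the open ball. The corresponding pairs $(\mu,u/\lambda)$ form a nonempty open set. From now on, $\rho=\sqrt{(1+t_\infty)/2}>1$.

\medskip\noindent\textit{Step 2: the transform a rival must have.}
Use linear coordinates $(\omega,b)$ defined by $w=(\omega+\varepsilon^{-1}\sum_jb_j,\,-b/\varepsilon)$, so that $w\cdot Z=\omega-b\cdot U$. Put
\begin{align*}
G=m_0=\E\left[\frac1{\omega-b\cdot U}\right]
\qquad
\bar U=\frac1G\,\E\left[\frac U{\omega-b\cdot U}\right]
\end{align*}
Then $m_j/m_0=1+\varepsilon\bar U_j$. In the same linear coordinates, the vector $m_0^\tau T(w)$ is $(z,\beta)$, where
\begin{align}\label{eq:five-map}
\beta_j=b_j(1+\varepsilon\bar U_j)^{-\tau}
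\qquad
z=\omega+\frac1\varepsilon\sum_j(b_j-\beta_j)
\end{align}
This map is homogeneous of degree one, fixes $(1,0)$, and is locally invertible there. The equation $\Gamma(z,\beta)=G(\omega,b)$ therefore defines a holomorphic function, homogeneous of degree $-1$, on a cone $|\beta|<c|z|$. Its expansion
\begin{align}\label{eq:Gamma}
\Gamma(z,\beta)=\sum_{j\geq0}P_j(\beta)z^{-j-1}
\end{align}
has homogeneous polynomial coefficients with $P_0=1$. Cauchy's estimates give the growth bound in Proposition~\ref{prop:radon}.

\medskip\noindent\textit{Step 3: its one-dimensional densities.}
Put $\omega=q+1/q$ and fix $q_0\in(1/\rho,1)$. For $q$ near the disc $|q|\leq q_0$ and $b$ in a small complex neighborhood of $S^3$, the quantity $1+q^2-q\,b\cdot U$ is bounded away from zero. Hence $G/q$ is holomorphic there and converges uniformly along the sequence. By \eqref{eq:meixner} at $t=1$, its limit for $b\in S^3$ is $1/(1+q^2/2)$, which does not vanish. After shrinking the neighborhood, $\bar U$ is uniformly bounded.

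The map $b\mapsto\beta$ in \eqref{eq:five-map} thus tends to the identity, and we can solve for $b$ as a holomorphic function of $(q,\beta)$. Since $b\cdot\bar U=\omega-1/G$, we also have $z=\omega+\tau(\omega-1/G)+O(\varepsilon)$. Consequently,
\begin{align}\label{eq:five-limit}
qz\to1+\rho^2q^2
\qquad
G\to\frac q{1+q^2/2}
\end{align}
smoothly for $|q|\leq q_0$ and $\beta\in S^3$. Both functions are holomorphic in $q$ and real for real $q$.

Eventually $z(\cdot,\beta)$ has a real nondegenerate critical point near each of $\pm1/\rho$. The critical values $h_\pm(\beta)$ tend smoothly to $\pm2\rho$. Reversing the signs of $q$ and $b$ reverses those of $z$ and $\beta$, so $h_-(\beta)=-h_+(-\beta)$. The function $q^2(z-h_+)(z-h_-)$ tends to $(1-\rho^2q^2)^2$. By Rouch\'e's theorem, its only zeros in the disc are the double zeros at the two critical points. It therefore has a holomorphic square root $\Sigma$ tending to $1-\rho^2q^2$. The convergence is smooth on the boundary circle, and hence inside by Cauchy's formula.

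Let $\bar h=(h_++h_-)/2$ and $\varrho=(h_+-h_-)/4$. The variable
\begin{align*}
v=\frac{2\varrho q}{q(z-\bar h)+\Sigma}
\qquad\text{satisfies}\qquad
z=\bar h+\varrho\left(v+\frac1v\right)
\end{align*}
and tends smoothly to $\rho q$. Since $\rho q_0>1$, we can invert $q\mapsto v$ over a fixed disc of radius greater than one, and write $G=\gamma(v,\beta)$ there. This extends $\Gamma(\cdot,\beta)$ to a bounded holomorphic function off $[h_-,h_+]$ that vanishes at infinity. By Cauchy's formula, it is the Cauchy transform of the real density
\begin{align*}
\sigma_\beta(\bar h+2\varrho\cos\vartheta)=\frac1\pi\im\gamma(e^{\mathrm i\vartheta},\beta)
\qquad
0\leq\vartheta\leq\pi
\end{align*}
The ratio $(\gamma(v,\beta)-\gamma(1/v,\beta))/(v-1/v)$ is a holomorphic function of $v+1/v$ near $[-2,2]$. Thus $\sigma_\beta$ has the form \eqref{eq:density} with $h=h_+$ and smoothly convergent $A$. Its limit is $\sigma^{t_\infty}$ by \eqref{eq:meixner} and \eqref{eq:five-limit}, and its moments are the $P_j(\beta)$ by \eqref{eq:Gamma}.

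\medskip\noindent\textit{Step 4: the rival.}
Proposition~\ref{prop:radon} eventually gives a random vector $\tilde U$ with $|\tilde U|\leq2\rho+1$ and $\E[(\beta\cdot\tilde U)^j]=P_j(\beta)$ for every $j$. For small $\varepsilon$, the vector $\tilde Z=(1,1+\varepsilon\tilde U_1,\ldots,1+\varepsilon\tilde U_4)$ is positive, and $\tilde m_0=\Gamma$ near $\one_0$. By homogeneity, $\tilde m_0(T(w))=m_0(w)^t$ there.

It remains to match the other coordinates. Let $L(w)=\E\log(w\cdot Z)$, so that $\nabla L=m$, and define $\tilde L$ in the same way. Since $w\cdot m=1$,
\begin{align*}
m^t\cdot dT=m\cdot dw-\tau\,w\cdot dm=t\,dL
\end{align*}
The map $T$ fixes $\one_0$, is locally invertible there, and is homogeneous of degree $t$. Hence $tL\circ T^{-1}$ has gradient $m^t\circ T^{-1}$ near $\one_0$. The difference $\tilde L-tL\circ T^{-1}$ is analytic, homogeneous of degree zero, and independent of $w_0$. As a function of $(w_1,\ldots,w_4)$, it is constant along rays and continuous at the origin, so it is constant. Therefore $\tilde m\circ T=m^t$ near $\one_0$, and $\tilde Z$ is a $t$-rival.
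\end{proof}

Theorems~\ref{th:six} and~\ref{th:five} give the threshold. For any $\eta<1$, market shares generically identify $\eta$ for every number of states $k\geq2$ if and only if $n\geq6$.

\section{Identification and Estimation}

\subsection{Entry and prices}

One might hope to close the gap in small menus with other experiments. Two natural kinds add nothing when the state is unobserved.

\begin{corollary}[Entry and prices]\label{cor:entry}
The set $\calI$ is unchanged if experiments may also restrict the menu to a subset of $X$ and add known state-independent transfers $v_x$ to utility.
\end{corollary}

\begin{proof}
By \eqref{eq:logit}, transfers have the same effect as replacing $\phi$ by the exposure proportional to $\phi\,e^{v/(\eta\lambda)}$. Given $\tilde\eta\in\calI$, choose $\tilde\lambda=\eta\lambda/\tilde\eta$, so that the replacement is the same in both models, and set $\tilde u=\tilde\lambda\log\tilde Z$. The rival identity holds on every submenu by Theorem~\ref{th:equiv}. Carath\'eodory's theorem again gives an exact finite-state fit to any finite collection of experiments.
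\end{proof}

Observing the state therefore does essential work in the entry argument of \citet[Proposition 9]{engh2025}. Without it, an entrant helps an analyst who can already vary exposure only by enlarging $X$.

\subsection{Estimation without a bound on the number of states}

Let $\phi_1,\phi_2,\ldots$ be dense in $O$. Suppose that, for each $i$, estimated shares $\hat p_{i,N}\in\Delta X$ converge almost surely to $p^{\phi_i}$ as the sample size $N$ grows. Fix $\underline\eta\in(0,\eta]$. Among all models with parameter in $[\underline\eta,1]$, choose one that comes within $o(1)$ of the infimum of
\begin{align*}
\sum_{i\geq1}2^{-i}\,\lVert\tilde p^{\phi_i}-\hat p_{i,N}\rVert
\end{align*}
and call its parameter $\hat\eta_N$.

\begin{corollary}[Consistency]
Almost surely, every limit point of $\hat\eta_N$ belongs to $\calI$. In particular, $\hat\eta_N\to\eta$ under the hypothesis of Proposition~\ref{prop:dependent}, and also when $n\geq6$, $k\geq2$, and the true parameters lie outside the null set of Theorem~\ref{th:six}.
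\end{corollary}

\begin{proof}
The criterion tends to zero at the true model, so the fitted shares converge to $p^{\phi_i}$ for every $i$. Along a subsequence on which $\hat\eta_N\to\tilde\eta$, the compactness argument leading to \eqref{eq:rival-fixed} applies unchanged and produces a rival for $t=\tilde\eta/\eta$.
\end{proof}

\begin{remark}[Scope of the results]
Exposure is assumed to be observed, and all agents share one prior, utility function, and cost. Heterogeneity known to the agents is not covered. The results give no rate of convergence, and their reliance on analytic continuation suggests that precise estimation may be difficult. I have not shown that excluding clones alone is enough in Theorem~\ref{th:six}. The agents in Theorem~\ref{th:five} have small payoff differences and many states, and the theorem does not say that every agent with three to five characteristics is unidentified. By Proposition~\ref{prop:dependent}, some are identified.
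\end{remark}

\section{Conclusion}

Engh's model separates the cost of finding a characteristic from the cost of learning when it is useful. Whether market shares can make the same separation depends on the size of the menu. As long as the state affects some payoff difference, exposure experiments rule out every understatement of $\eta$. With two characteristics they rule out no overstatement. With as many as five, an open set of agents with $\eta<1$ still looks exactly like a mixed logit. With six or more and at least two states, a generic finite-state agent reveals $\eta$ through shares alone.

For such an agent, the exposure and enrollment records that guide Engh's designer also determine the relative importance of the two information frictions, even though the state is never observed.

\end{document}
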